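\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\err}{\operatorname{err}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}

\title{False Certainty and Calibration of Wasserstein Barycenters in Collaborative Bayesian Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In collaborative Bayesian optimization, agents that cannot share data may send their Gaussian process posteriors to a server. The server forms their Wasserstein barycenter and reads its variance as the remaining uncertainty. We study when this reading is justified. For the radial basis function kernel it can fail completely. On a high-dimensional cube, two agents that each sample one location can make the barycenter almost certain along an entire diagonal, including at points where the pooled data leave the prior almost unchanged. For a fixed Mat\'ern kernel of smoothness $\nu$, we prove that such a collapse is impossible in the interior of the domain. At distance $r$ from the data, the barycenter has standard deviation at least $cr^\nu$, for any number of agents and any data sets. We then locate a threshold. The barycenter is never more than a constant factor more confident than the best-informed agent if and only if $\nu<1$. For two agents, the same condition decides whether its error bars cover its own error up to a constant. We find the exact order of the worst-case overconfidence for every $\nu<2$.
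\end{abstract}

\section{Introduction}

Bayesian optimization (BO) uses the variance of a Gaussian process (GP) to decide where to explore \cite{frazier,srinivas}. A point with small variance is treated as known. For a single agent this is justified, because the posterior variance equals the mean squared error of the posterior mean.

Zhan, Zhang, Righter, Zheng and Anderson \cite{zhan} extend BO to agents that keep their data private. Each agent sends its posterior to a server, and the server takes the Wasserstein barycenter of these Gaussian measures as a central model. A main argument for this choice is that the barycenter is again a GP, so that its covariance can guide exploration. The central term of their collaborative knowledge gradient (Co-KG) is computed from that covariance.

The barycenter, however, is not obtained by conditioning. Its covariance solves a nonlinear operator equation, and its value at one point depends on the local models over the whole domain. The barycenter is also defined through an $L^2$ distance, whereas BO evaluates it at single points. This leads to the question studied here: \emph{When the central model says that it knows the objective at a point, do the data support that claim?}

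\textbf{Contribution.} We analyze the exact function-space barycenter for arbitrary designs, without assuming that the local covariances commute.
\begin{itemize}[leftmargin=*]
\item We show that the barycenter can report certainty where there is almost no information. With the radial basis function (RBF) kernel on a unit cube, its variance can be arbitrarily close to $0$ at a point where the pooled posterior variance is arbitrarily close to the prior value $1$ (Theorem~\ref{thm:rbf}).
\item For every Mat\'ern kernel we prove a lower bound of optimal order on the central variance. The bound depends only on the number of nearby observations. It is uniform in the number of agents, the noise level and all data collected elsewhere (Theorem~\ref{thm:floor}).
\item We show that the worst-case overconfidence is bounded exactly when $\nu<1$. With $t$ observations per agent it has order $\sqrt{\log t}$ for $\nu=1$ and $t^{(\nu-1)/(2\nu)}$ for $1<\nu<2$. It also grows polynomially for $\nu\ge2$ (Theorem~\ref{thm:threshold}).
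\end{itemize}

\subsection{Related Literature}
Wasserstein barycenters were introduced in \cite{agueh} and developed for GPs in \cite{mallasto,masarotto}. The barycentric covariance is dominated by the average of the covariances \cite{masarotto,bhatia}. The standard lower bounds concern determinants, traces and eigenvalues \cite{alvarez,bhatia}, and do not control point evaluations in infinite dimensions. Closest to Theorem~\ref{thm:rbf} is Zemel's construction of injective covariance operators with a non-injective barycenter \cite{zemel}. Those operators are designed for the purpose. Ours are posteriors of a standard prior under noisy point evaluations, and the collapse occurs at points of the domain.

Barycenters of subset posteriors are used in distributed Bayesian inference \cite{srivastava}. Their credible sets have been studied in the sequence model, where covariances commute \cite{szabo}, and in regression with randomly split data \cite{hadji}. The methods of \cite{cohen,candelieri} take a separate one-dimensional barycenter at each point, which is a different object. For a single posterior, non-degeneracy away from the data is the no-empty-ball property of Vazquez and Bect \cite{vazquez}. Theorem~\ref{thm:floor} gives a quantitative form of this property for barycenters. We know of no earlier result of this kind.

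Our proofs use several classical ideas: driving several Ornstein--Uhlenbeck processes with the same noise, Silverman's equivalent kernel \cite{silverman}, and the optimal coupling of two Gaussians \cite{olkin}. The limit in Theorem~\ref{thm:rbf} resembles the passage from Brenier's map to Knothe's rearrangement in \cite{carlier}.

\section{Problem Statement \& Main Results}

Let $\X=[-\frac12,\frac12]^d$ and $f\sim\mathcal{GP}(0,K)$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\X)$, and $B(x,r)$ for a closed Euclidean ball. Agent $n\in\{1,\dots,N\}$ observes $f$ on a finite multiset $\mathcal S_n\subset\X$, called its design. All observations carry independent $\mathcal N(0,\sigma_\epsilon^2)$ noise, with $\sigma_\epsilon>0$. The agent's posterior is $\pi_n=\mathcal{GP}(\mu_n,K_n)$, and $\sigma_n(x)^2=K_n(x,x)$.

As in \cite{zhan,mallasto}, the central model is a probability measure $\pi$ on $L^2(\X)$ that minimizes
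\begin{equation}\label{eq:bary}
\sum_{n=1}^N W_2(\pi,\pi_n)^2 .
\end{equation}

\begin{proposition}[\cite{agueh,mallasto,masarotto}]\label{prop:coupling}
Problem \eqref{eq:bary} has a Gaussian minimizer. Every minimizer is the law of $\mu^c+\bar g$, where
\[
\mu^c=\frac1N\sum_n\mu_n,\qquad \bar g=\frac1N\sum_n g_n,
\]
and the processes $g_n\sim\mathcal{GP}(0,K_n)$ are coupled so as to maximize $\E\|\bar g\|^2$.
\end{proposition}

The central variance is thus $\sigma^c(x)^2=\E\,\bar g(x)^2$. Our results hold for every minimizer. We compare $\sigma^c$ with the posterior standard deviation $\sigma^{\rm pool}$ given all the raw data, and with the actual error of the central mean,
\[
\err(x)^2=\E\big(f(x)-\mu^c(x)\big)^2 .
\]
This expectation is over $f$ and the noise, with the designs fixed. The triangle inequality and the optimality of conditional expectation give
\begin{equation}\label{eq:basic}
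\sigma^c\le\bar\sigma,\quad \sigma^{\rm pool}\le\err\le\bar\sigma,\quad\text{where }\bar\sigma=\frac1N\sum_n\sigma_n .
\end{equation}
The issue is how small $\sigma^c$ can be.

\begin{theorem}\label{thm:rbf}
Fix $L,\delta,\sigma_\epsilon>0$. Let
\[
K(x,x')=e^{-|x-x'|^2/(2\ell^2)},\qquad \ell=\sqrt d/(2L),
\]
and write the diagonal of $\X$ as $y_p=\frac{p}{2L}(1,\dots,1)$, $|p|\le L$. There exist $q\in(0,L)$ and integers $t,d_0$ with the following property. If $d\ge d_0$, $N=2$, and the agents make $t$ observations at $y_q$ and at $y_{-q}$ respectively, then for all $|p|\le L$,
\begin{align*}
\sigma^c(y_p)^2&\le\delta,\\
\sigma^{\rm pool}(y_p)^2&\ge 1-(1+p^2)e^{-p^2}-\delta .
\end{align*}
\end{theorem}

For example, take $L=3$ and $\delta=0.001$. At two corners of the cube the central variance is at most $0.001$, while every estimator based on the pooled data has mean squared error above $0.997$. A length scale proportional to $\sqrt d$ is the scaling recommended for high-dimensional BO in \cite{hvarfner}.

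We next consider kernels of finite smoothness.

\begin{assumption}\label{ass}
$K$ is a Mat\'ern kernel with smoothness $\nu>0$ and inverse length scale $\kappa>0$. With $s=\nu+d/2$,
\[
K(x,x')=(2\pi)^{-d}\!\int e^{i\omega\cdot(x-x')}(\kappa^2+|\omega|^2)^{-s}\,\dd\omega .
\]
\end{assumption}

Any other prior variance reduces to this one by rescaling $f$ and $\sigma_\epsilon$.

\begin{theorem}\label{thm:floor}
Under Assumption~\ref{ass} there are $c,\gamma>0$, depending only on $\nu,d,\kappa$, such that the following holds for all $N$, $\sigma_\epsilon$ and designs. Suppose that $B(x,r)\subset\X$, and that at least $(1-\gamma)N$ agents each have at most $\sigma_\epsilon^2r^{-2\nu}$ observations in $B(x,r)$. Then
\[
\sigma^c(x)\ge c\,r^\nu .
\]
\end{theorem}

No amount of data outside the ball can therefore make the central model certain at $x$, and neither can a small fraction of agents with arbitrary designs. The next result shows that the order $r^\nu$ is attained. From now on, constants may also depend on $\sigma_\epsilon$, but never on $N$ or $t$. Let $\X_0=[-\frac14,\frac14]^d$.

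\begin{corollary}\label{cor}
Under Assumption~\ref{ass}, suppose that each design has $t$ points, fill distance at most $At^{-1/d}$, and separation at least $t^{-1/d}/A$. For large $t$ and $x\in\X_0$,
\[
\sigma^c(x)\asymp t^{-\nu/(2\nu+d)},\qquad \err(x)\le C\sigma^c(x),
\]
with constants depending also on $A$.
\end{corollary}

Optimization algorithms produce clustered designs, which the corollary does not cover. To treat all designs, define the overconfidence factors
\[
O_{\rm loc}(t)=\sup\frac{\min_n\sigma_n(x)}{\sigma^c(x)},\quad
O_{\rm err}(t)=\sup\frac{\err(x)}{\sigma^c(x)} .
\]
Both suprema run over $x\in\X_0$ and all designs with at most $t$ observations per agent. The first also runs over all $N$. In the second, $N=2$.

\begin{theorem}\label{thm:threshold}
Under Assumption~\ref{ass}, let
\[
F_\nu(t)=\begin{cases}1,&\nu<1,\\ \sqrt{\log t},&\nu=1,\\ t^{(\nu-1)/(2\nu)},&\nu>1.\end{cases}
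\]
For $O\in\{O_{\rm loc},O_{\rm err}\}$ and all large $t$,
\begin{align*}
cF_\nu(t)\le O(t)&\le CF_\nu(t)&&\text{if }\nu<2,\\
c\,(t/\log t)^{1/4}\le O(t)&\le CF_\nu(t)&&\text{if }\nu\ge2 .
\end{align*}
In particular, each factor is bounded if and only if $\nu<1$.
\end{theorem}

For $\nu<1$ it follows that $\sigma^c\ge c\,\sigma^{\rm pool}$ on $\X_0$, for any number of agents and any designs. For the Mat\'ern-$3/2$ kernel and two agents, the interval $\mu^c\pm\sigma^c$ must be widened by a factor of exact order $t^{1/6}$ to keep a fixed coverage over all designs. A logarithmic multiplier, as used for a single posterior in \cite{srinivas}, is not enough. The proofs are in Section~\ref{sec:proofs}.

\section{Evaluating the Central Variance}

The theorems rest on two ways of evaluating $\sigma^c$ without solving the barycenter equation. Both apply to either kernel.

Let $\mathcal H$ be the reproducing kernel Hilbert space (RKHS) of $K$ on $\R^d$. The RKHS of $K_n$ is the same set, with inner product
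\[
\langle u,v\rangle_n=\langle u,v\rangle_{\mathcal H}+\sigma_\epsilon^{-2}\sum_{y\in\mathcal S_n}u(y)v(y).
\]
We write $\|\cdot\|_{n,*}$ for the dual norm.

\begin{proposition}\label{prop:lower}
Let $I\subset\{1,\dots,N\}$, $\varphi\in\mathcal H$, $\tau>0$, $x\in\X$, and
\[
\Lambda_n(u)=u(x)-\langle u,\varphi\rangle-\tau\mathbf 1_{\{n\in I\}}\langle u,\varphi\rangle_n .
\]
Then
\[
\sigma^c(x)\ge\frac{2|I|}{N}\sqrt\tau\,\|\varphi\|-\frac1N\sum_{n=1}^N\|\Lambda_n\|_{n,*}.
\]
\end{proposition}

The idea is to refresh the agents in $I$ in the direction $\varphi$, using the same noise for all of them. This preserves every posterior, so it cannot improve an optimal coupling.

The second tool is an exact formula for two agents whose designs are mirror images. Both agents observe on a common design that is invariant under $y\mapsto-y$ and may be empty. Let $\Gamma$ be the posterior kernel for that design. Agent 1 then makes $t'$ observations at $a$, and agent 2 makes $t'$ observations at $-a$. Put $\eta^2=\sigma_\epsilon^2/t'$.

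Take a Mercer expansion $\Gamma(x,y)=\sum_je_j(x)e_j(y)$ on $\X$ in which the $e_j$ are orthogonal in $L^2$ and each is even or odd. Let $\lambda_j=\|e_j\|^2$ for even $e_j$ and $\lambda_j=-\|e_j\|^2$ for odd $e_j$. For $\tau>0$ define
\begin{gather*}
\zeta_j=\frac{\tau}{\tau-i\lambda_j},\qquad G_\tau(x,y)=\sum_j\zeta_j\,e_j(x)e_j(y),\\
\Phi_\tau(x)=G_\tau(x,-x)-\frac{G_\tau(x,a)\,G_\tau(a,-x)}{\eta^2+G_\tau(a,a)} .
\end{gather*}

\begin{proposition}\label{prop:mirror}
For these designs, the optimal coupling satisfies
\[
\E\,g_1(x)g_2(x)=\frac2\pi\int_0^\infty\Im\Phi_\tau(x)\,\frac{\dd\tau}{\tau}.
\]
\end{proposition}

This covariance can be negative. Informally, in Theorem~\ref{thm:rbf} the parts of $g_1$ and $g_2$ that vary along the diagonal have factors $p-q$ and $p+q$. Almost all the volume of the cube projects near $p=0$, where these factors have opposite signs. The optimal coupling therefore reverses the sign of one of the two parts. For $|p|\gg q$ the factors nearly agree, and the reversed sign makes the two processes cancel.

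For implementations, \eqref{eq:basic} gives a safe alternative. The average $\bar\sigma$ bounds the error of $\mu^c$ for every kernel and all fixed designs, and the server can compute it from the models it already receives. We also note that the appendix of \cite{zhan} equates $\sigma^c(x)^2$ with the variance of the mixture of the local posteriors. That expression is a valid upper bound, which is how it is used there, but Theorem~\ref{thm:rbf} shows that it can be far from an equality.

\section{Conclusion}
The variance of a Wasserstein barycenter of posteriors need not reflect the information held by the agents. For the RBF kernel in high dimension it can nearly vanish where the data say almost nothing. For a fixed Mat\'ern kernel it has an optimal lower bound determined by nearby data, and it is calibrated up to constants on space-filling designs. On arbitrary designs, the two overconfidence factors are bounded exactly when $\nu<1$.

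Three cases remain open. We have not determined the exact order of overconfidence for $\nu\ge2$. Our comparison with the actual error on arbitrary designs is for two agents. Theorem~\ref{thm:floor} does not cover boundary points.

\onecolumn
\section{Proof of Theoretical Results}\label{sec:proofs}

We prove the two propositions first and then the theorems. The constants $c,C$ may change from line to line.

\subsection{Proof of Proposition~\ref{prop:lower}}

We may assume $\varphi\ne0$. Extend each $g_n$ from $\X$ to $\R^d$ by sampling from its conditional law. There is a linear isometry $\xi_n$ from $(\mathcal H,\|\cdot\|_n)$ onto the Gaussian space generated by $g_n$, with $g_n(y)=\xi_n(K_n(\cdot,y))$. Put $v_n=\|\varphi\|_n^2$. Since $\E\,g_n(y)\xi_n(\varphi)=\varphi(y)$, the process $g_n-v_n^{-1}\xi_n(\varphi)\varphi$ is independent of $\xi_n(\varphi)$.

Let $Z$ be one standard normal variable, independent of all the $g_n$. For $\theta>0$ and $n\in I$, set
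\[
g_n^\theta=g_n+\left[\frac{e^{-v_n\theta}-1}{v_n}\,\xi_n(\varphi)+\Big(\frac{1-e^{-2v_n\theta}}{v_n}\Big)^{1/2}Z\right]\varphi ,
\]
and set $g_n^\theta=g_n$ for $n\notin I$. Each $g_n^\theta$ has the law of $g_n$, so this is another coupling. Write
\[
w=\frac{|I|}{N},\qquad P=\langle\bar g,\varphi\rangle,\qquad Q=\frac1N\sum_{n\in I}\xi_n(\varphi).
\]
Then $\bar g^\theta=\bar g+(U_\theta+c_\theta Z)\varphi$, where $U_\theta=-\theta Q+O(\theta^2)$ in mean square and $c_\theta^2=2\theta w^2+O(\theta^2)$. By Proposition~\ref{prop:coupling},
\[
0\ge\E\|\bar g^\theta\|^2-\E\|\bar g\|^2=-2\theta\,\E[PQ]+2\theta w^2\|\varphi\|^2+O(\theta^2).
\]
Hence $\E[PQ]\ge w^2\|\varphi\|^2$, and
\[
\E(P+\tau Q)^2\ge4\tau\,\E[PQ]\ge4\tau w^2\|\varphi\|^2 .
\]
The difference $\bar g(x)-P-\tau Q$ is the average over $n$ of $g_n(x)-\langle g_n,\varphi\rangle-\tau\mathbf 1_{\{n\in I\}}\xi_n(\varphi)$. The $n$-th variable is the image under $\xi_n$ of the Riesz representer of $\Lambda_n$, so its standard deviation is $\|\Lambda_n\|_{n,*}$. The triangle inequality completes the proof. \qed

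\subsection{Proof of Proposition~\ref{prop:mirror}}

In this proof all function spaces are on $\X$. The $e_j$ form an orthonormal basis of the RKHS of $\Gamma$. The RKHS $\mathcal H_1$ of $K_1$ is the same set, with inner product $(u,v)_1=\langle u,v\rangle_\Gamma+\eta^{-2}u(a)v(a)$. Write $k_y=K_1(\cdot,y)$.

Since $K_2(x,y)=K_1(-x,-y)$, in any coupling we can write $g_1(y)=\xi(k_y)$ and $g_2(y)=\xi'(k_{-y})$ with isometries $\xi,\xi'$ on $\mathcal H_1$. Then $\E\,\xi(u)\xi'(v)=(u,Uv)_1$ for a contraction $U$. Consequently $\E\langle g_1,g_2\rangle=\operatorname{tr}(UM)$, where $M$ is the self-adjoint trace-class operator defined by
\[
(Mu,v)_1=\int_\X u(y)v(-y)\,\dd y .
\]
Taking $v(y)=u(-y)$ shows that $M$ is injective. Expanding the trace in an eigenbasis of $M$ shows that its unique maximizer among contractions is $U=\operatorname{sign}M$. This choice is realized by the coupling $\xi'=\xi\circ U$. Therefore $\E\,g_1(x)g_2(x)=(k_x,(\operatorname{sign}M)k_{-x})_1$.

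For real $\lambda\ne0$,
\begin{equation}\label{eq:sign}
\frac2\pi\int_0^\infty\Im\frac{\tau}{\tau-i\lambda}\,\frac{\dd\tau}\tau=\operatorname{sign}\lambda ,
\end{equation}
and the integrand has constant sign. By the spectral theorem and Fubini's theorem, it remains to show that $u=(1-iM/\tau)^{-1}k_{-x}$ satisfies $u(x)=\Phi_\tau(x)$. Write $u=\sum_ju_je_j$ and pair its defining equation with $e_j$:
\[
(1-i\lambda_j/\tau)u_j+\eta^{-2}u(a)e_j(a)=e_j(-x).
\]
Thus $u=G_\tau(\cdot,-x)-\eta^{-2}u(a)G_\tau(\cdot,a)$. Evaluating at $a$ gives $\eta^{-2}u(a)=G_\tau(a,-x)/(\eta^2+G_\tau(a,a))$. The denominator is nonzero because $\Re G_\tau(a,a)\ge0$. Evaluating at $x$ gives the claim. \qed

\subsection{Proof of Theorem~\ref{thm:rbf}}

We apply Proposition~\ref{prop:mirror} with $\Gamma=K$, $a=y_q$, $x=y_p$ and $\eta^2=\sigma_\epsilon^2/t$. Define
\[
c_k(p)=e^{-p^2/2}\frac{p^k}{\sqrt{k!}},\qquad S_k(p,p')=\sum_{l\ge k}c_l(p)c_l(p'),
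\]
so that $K(y_p,y_{p'})=S_0(p,p')$. All limits below are uniform over $|p|,|p'|\le L$. In the first two steps, $q$ and $\eta$ are fixed and $d\to\infty$.

\emph{Step 1: The spectrum seen from the diagonal.} The kernel is a product of one-dimensional kernels. Dividing a coordinate by $\ell$ gives a variable $u\in[-b,b]$, where $b=L/\sqrt d$. In this variable, the one-dimensional kernel is
\[
w(u)w(u')\big(\cosh uu'+\sinh uu'\big),\qquad w(u)=e^{-u^2/2}.
\]
Use normalized Lebesgue measure on $[-b,b]$. The even part of this kernel, and the odd part divided by $b^2$, both have the form $v\otimes v+E$, with $E$ positive semidefinite and $\sup|E|=O(b^4)$. Here $v=w$ and $v=uw/b$ respectively. In both cases $v$ is bounded and its $L^2$ norm is bounded away from zero.

Let $(\lambda,\phi)$ be the leading normalized eigenpair of such a kernel. Then $\lambda\asymp1$, $\lambda=\langle v,\phi\rangle^2+O(b^4)$, and $\lambda\phi=\langle v,\phi\rangle v+O(b^4)$ uniformly. Hence $\sqrt\lambda\,\phi=\pm v+O(b^4)$. The leading even and odd Mercer functions are therefore
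\[
\phi_0=w+O(b^4),\qquad \phi_1=uw+O(b^5),
\]
and the ratio $\beta=\|\phi_1\|^2/\|\phi_0\|^2$ tends to $0$.

In $d$ dimensions, take the $e_j$ to be products of one-dimensional Mercer functions. Let group $k$ consist of the products with $k$ factors $\phi_1$ and $d-k$ factors $\phi_0$. Its members have the common signed eigenvalue $\lambda^{(k)}=(-\beta)^k\lambda^{(0)}$, and
\begin{equation}\label{eq:group}
\sum_{j\in\text{group }k}e_j(y_p)e_j(y_{p'})
=\binom dk\Big[\phi_1\big(\tfrac p{\sqrt d}\big)\phi_1\big(\tfrac{p'}{\sqrt d}\big)\Big]^k\Big[\phi_0\big(\tfrac p{\sqrt d}\big)\phi_0\big(\tfrac{p'}{\sqrt d}\big)\Big]^{d-k}\longrightarrow c_k(p)c_k(p').
\end{equation}
We have $\sum_je_j(y_p)^2=1=\sum_kc_k(p)^2$. By the Cauchy--Schwarz inequality it follows that
\begin{equation}\label{eq:tail}
\lim_{k_0\to\infty}\ \limsup_{d\to\infty}\ \sup_{p,p'}\sum_{j\notin\text{groups }0,\dots,k_0}|e_j(y_p)e_j(y_{p'})|=0 .
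\end{equation}

\emph{Step 2: The limit of the covariance.} Let $\mathbf G_\tau\in\mathbb C^4$ collect the four values of $G_\tau$ that appear in $\Phi_\tau(x)$, and write $\Phi_\tau(x)=\Psi(\mathbf G_\tau)$. The rational function $\Psi$ is real at real arguments. It is smooth on the compact convex set where all four entries have modulus at most $1$ and the $(a,a)$ entry has nonnegative real part. On this set,
\[
\Im\Psi(\mathbf G)=\Theta(\mathbf G)\cdot\Im\mathbf G,\qquad
\Theta(\mathbf G)=\int_0^1\Re\nabla\Psi(\Re\mathbf G+i\theta\Im\mathbf G)\,\dd\theta ,
\]
and $\Theta$ is bounded and continuous. Write $\mathbf G_\tau=\sum_j\zeta_j\mathbf E_j$, where $\mathbf E_j\in\R^4$ collects the corresponding products of values of $e_j$. Then
\[
\E\,g_1(x)g_2(x)=\sum_j\frac2\pi\int_0^\infty(\Im\zeta_j)\;\Theta(\mathbf G_\tau)\cd\mathbf E_j\,\frac{\dd\tau}\tau .
\]
By \eqref{eq:sign}, the $j$-th term is bounded by $C|\mathbf E_j|$. In view of \eqref{eq:tail}, we may pass to the limit one group at a time.

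For group $k$, substitute $\tau=|\lambda^{(k)}|\tau'$. Since $\beta\to0$, the factors $\zeta_j$ tend to $0$ in each earlier group and to $1$ in each later group. In group $k$ they equal $\zeta=\tau'/(\tau'-i(-1)^k)$. By \eqref{eq:group} and \eqref{eq:tail}, the kernel $G_\tau(y_p,y_{p'})$ converges to $S_{k+1}(p,p')+\zeta c_k(p)c_k(p')$. Dominated convergence shows that the contribution of group $k$ tends to
\begin{equation}\label{eq:contribution}
\frac2\pi\int_0^\infty\Im\Psi\big(S_{k+1}+\zeta\,c_k\otimes c_k\big)\frac{\dd\tau'}{\tau'} ,
\end{equation}
where $\Psi$ is applied to the four corresponding values of this kernel.

For a kernel $S$, write $S^\sharp(p,p')=S(p,p')-S(p,q)S(q,p')/(\eta^2+S(q,q))$, so that $\Psi(S)=S^\sharp(p,-p)$. Put
\[
D_k=\eta^2+S_{k+1}(q,q),\qquad \theta_k=\frac{c_k(q)^2}{D_k},\qquad
\chi_k(p)=\frac{c_k(p)-c_k(q)S_{k+1}(p,q)/D_k}{\sqrt{1+\theta_k}} .
\]
Expanding both sides verifies the rank-one identity
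\begin{equation}\label{eq:rankone}
(S_{k+1}+\zeta\,c_k\otimes c_k)^\sharp=S_{k+1}^\sharp+\frac{1+\theta_k}{\zeta^{-1}+\theta_k}\,\chi_k\otimes\chi_k .
\end{equation}
The scalar factor equals $\tau'/(\tau'-i(-1)^k/(1+\theta_k))$. By \eqref{eq:sign}, the quantity \eqref{eq:contribution} is $(-1)^k\chi_k(p)\chi_k(-p)$. Setting $\zeta=1$ in \eqref{eq:rankone} and summing over $k$ gives
\begin{equation}\label{eq:mass}
\sum_{k\ge0}\chi_k(p)^2=K_1(y_p,y_p)=1-\frac{e^{-(p-q)^2}}{1+\eta^2}.
\end{equation}
Since $K_2(y_p,y_p)=K_1(y_{-p},y_{-p})$, we conclude that
\begin{equation}\label{eq:limit}
\lim_{d\to\infty}\sigma^c(y_p)^2=\frac14\sum_{k\ge0}\big(\chi_k(p)+(-1)^k\chi_k(-p)\big)^2 .
\end{equation}

\emph{Step 3: Choice of the design.} Let $\eta\to0$ and then $q\downarrow0$. For fixed $k$,
\[
S_{k+1}(q,q)=c_{k+1}(q)^2\big(1+O(q^2)\big),\quad
S_{k+1}(p,q)=c_{k+1}(q)\big(c_{k+1}(p)+O(q)\big),\quad
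\frac{c_k(q)}{c_{k+1}(q)}=\frac{\sqrt{k+1}}q .
\]
Hence $\chi_k(p)\to-c_{k+1}(p)$. The sum in \eqref{eq:mass} tends to $1-e^{-p^2}=\sum_{k\ge0}c_{k+1}(p)^2$, so the convergence also holds in $\ell^2$. Because $c_{k+1}(-p)=(-1)^{k+1}c_{k+1}(p)$, the right side of \eqref{eq:limit} tends to $0$.

The pooled variance is at least the variance given the exact values $f(y_q)$ and $f(y_{-q})$. Conditioning on their sum and their difference, which are independent, gives
\[
\sigma^{\rm pool}(y_p)^2\ge1-e^{-p^2}\left(\frac{\cosh^2(pq)}{\cosh(q^2)}+\frac{\sinh^2(pq)}{\sinh(q^2)}\right).
\]
As $q\downarrow0$, this bound tends to $1-(1+p^2)e^{-p^2}$. Choosing $q$ small, then $t$ large, and then $d_0$ large proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:floor}}

Here $\|u\|_{\mathcal H}^2=(2\pi)^{-d}\int(\kappa^2+|\omega|^2)^s|\hat u|^2\,\dd\omega$. We write $\|\cdot\|_2$ for the norm of $L^2(\R^d)$. The test function for Proposition~\ref{prop:lower} is a compactly supported approximation of the equivalent kernel.

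\begin{lemma}\label{lem:test}
Put $p_h(\omega)=(h^2\kappa^2+|\omega|^2)^s$. There are a real nonzero $\psi\in C_c^\infty(\R^d)$ and $h_0\in(0,1]$ such that, for $0<h\le h_0$,
\[
J_h:=(2\pi)^{-d}\int\frac{|1-(1+p_h)\hat\psi|^2}{p_h}\,\dd\omega\le\frac{\|\psi\|_2^2}{16}.
\]
\end{lemma}

\begin{proof}
Let $\hat\psi_*=(1+|\omega|^{2s})^{-1}$, and consider the norm
\[
[u]^2=(2\pi)^{-d}\int\big(|\omega|^{-2s}+|\omega|^{2s}\big)|\hat u|^2\,\dd\omega\ \ge\ \|u\|_2^2 .
\]
Fix an integer $k\ge s$. Take a real $\psi_0\in C_c^\infty$ with integral $1$ whose moments of orders $1,\dots,2k$ vanish. Then $\hat\psi_*-\hat\psi_0=O(|\omega|^{2s})$ near $0$. Together with $2s>d$, this gives $[\psi_*-\psi_0]<\infty$.

Functions with Fourier transform in $C_c^\infty(\R^d\setminus\{0\})$ are dense for this norm. Each equals $\Delta^kv$ for a Schwartz function $v$. Approximating $v$ by cutoffs in the Schwartz topology shows that $\Delta^kC_c^\infty$ is also dense. We can therefore choose a real $\psi\in\psi_0+\Delta^kC_c^\infty$ with $[\psi-\psi_*]$ arbitrarily small. Since $J_0\le2[\psi-\psi_*]^2$, we can arrange $J_0<\|\psi\|_2^2/16$.

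For $h\le1$, the integrand of $J_h$ is bounded by the integrable function $2|1-\hat\psi|^2|\omega|^{-2s}+2p_1|\hat\psi|^2$. Hence $J_h\to J_0$ as $h\to0$.
\end{proof}

Fix $\theta\in(0,h_0]$ so small that $\psi$ is supported in $B(0,1/\theta)$ and $\theta^\nu\|\psi\|_\infty\le\|\psi\|_2/4$. Let $I$ be the set of agents in the hypothesis of the theorem, and take
\[
h=\theta r,\qquad \tau=h^{2s},\qquad \varphi(y)=h^{-d}\psi\big((y-x)/h\big).
\]
Then $\varphi$ is supported in $B(x,r)\subset\X$, and $\sqrt\tau\,\|\varphi\|=h^\nu\|\psi\|_2$.

Consider $\Lambda(u)=u(x)-\langle u,\varphi\rangle-\tau\langle u,\varphi\rangle_{\mathcal H}$. By Plancherel's theorem and a change of variables, its norm on $\mathcal H$ is $h^\nu J_h^{1/2}$. Since $\|\cdot\|_n\ge\|\cdot\|_{\mathcal H}$, Lemma~\ref{lem:test} gives $\|\Lambda\|_{n,*}\le h^\nu\|\psi\|_2/4$ for every $n$.

For $n\in I$, the Cauchy--Schwarz inequality and the bound on the number of observations give
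\[
\|\Lambda_n-\Lambda\|_{n,*}\le\tau\Big(\sigma_\epsilon^{-2}\sum_{y\in\mathcal S_n}\varphi(y)^2\Big)^{1/2}\le h^{2\nu}r^{-\nu}\|\psi\|_\infty\le\tfrac14h^\nu\|\psi\|_2 .
\]
For $n\notin I$, we have $\|\Lambda_n-\Lambda\|_{n,*}\le\tau\|\varphi\|_{\mathcal H}\le h^\nu\|\psi\|_{\mathcal H}$. Choose $\gamma=\min\{\frac12,\|\psi\|_2/(4\|\psi\|_{\mathcal H})\}$. Proposition~\ref{prop:lower} yields
\[
\sigma^c(x)\ge\big(1-\tfrac14-\tfrac14-\tfrac14\big)h^\nu\|\psi\|_2=\tfrac14\theta^\nu\|\psi\|_2\,r^\nu .
\]
The choices of $\psi,\theta,\gamma$ depend only on $\nu,d,\kappa$. \qed

\subsection{Mat\'ern Estimates and Proof of Corollary~\ref{cor}}

For $k\in\{1,2\}$ and $0<r\le1$, define
\[
\rho_k(r)=\begin{cases}r^\nu,&\nu<k,\\ r^k\sqrt{\log(e/r)},&\nu=k,\\ r^k,&\nu>k.\end{cases}
\]
Integrating the spectral density shows that first and second differences of $f$ with step length $r$ have standard deviations of order $\rho_1(r)$ and $\rho_2(r)$ respectively. The radial derivative of $K$ is a negative constant times $r^\nu\mathsf K_{\nu-1}(\kappa r)$, where $\mathsf K$ is the modified Bessel function. Its absolute value is therefore of order $\rho_1(r)^2/r$.

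The RKHS of $K$ on $\X$ is the Sobolev space $H^s(\X)$, with an equivalent norm \cite{wendland}. Suppose that $\|u\|_{H^s(\X)}\le1$ and $\|u\|\le h^s$ for some $h\le1$. Then
\begin{equation}\label{eq:sobolev}
\sup_\X|u|\le Ch^\nu,\qquad |u(y)-u(-y)|\le Ch^\nu\rho_1(|y|/h)\quad\text{for }0<|y|\le h/2 .
\end{equation}
To see this, take any cube $x_0+h\X\subset\X$. The function $h^{-\nu}u(x_0+h\,\cdot)$ has bounded $L^2$ norm and bounded $H^s$ seminorm on $\X$, and hence bounded RKHS norm. Both estimates follow from the reproducing property, the second with $x_0=0$.

\begin{proof}[Proof of Corollary~\ref{cor}]
By separation, each design has at most $C(1+tr^d)$ points in $B(x,r)$. Take $r=\theta t^{-1/(2s)}$ with $\theta$ a small constant. For large $t$ this count is at most $\sigma_\epsilon^2r^{-2\nu}$, and Theorem~\ref{thm:floor} gives $\sigma^c(x)\ge ct^{-\nu/(2s)}$.

The sampling inequality of \cite{arcangeli} states that a finite set $\mathcal S\subset\X$ with sufficiently small fill distance $\delta$ satisfies
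\[
\|u\|^2\le C\Big(\delta^d\sum_{y\in\mathcal S}u(y)^2+\delta^{2s}\|u\|_{H^s(\X)}^2\Big).
\]
Thus $\|u\|_n\le1$ implies $\|u\|^2\le C/t$. Since $\sigma_n(x)=\sup\{u(x):\|u\|_n\le1\}$, estimate \eqref{eq:sobolev} gives $\sigma_n(x)\le Ct^{-\nu/(2s)}$. Now apply \eqref{eq:basic}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:threshold}}

\emph{Step 1: The upper bounds.} Fix $x\in\X_0$. Let $r_n$ be the supremum of the radii $r\le1$ for which agent $n$ has at most $\sigma_\epsilon^2r^{-2\nu}$ observations in $B(x,r)$. Then $r_n\ge ct^{-1/(2\nu)}$. If $r_n<r\le1$, the average of that agent's observations in $B(x,r)$ estimates $f(x)$ with root mean squared error at most $C\rho_1(r)+r^\nu$. Hence $\sigma_n(x)\le C\rho_1(r_n)$. This bound is trivial when $r_n=1$.

Let $r_*=\min_nr_n$. Theorem~\ref{thm:floor}, with radius $r_*/4$, gives $\sigma^c(x)\ge cr_*^\nu$. Therefore
\[
\frac{\min_n\sigma_n(x)}{\sigma^c(x)}\le C\frac{\rho_1(r_*)}{r_*^\nu}\le CF_\nu(t).
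\]
For $N=2$, the triangle inequality gives $\sigma^c\ge|\sigma_1-\sigma_2|/2$. Thus $\err\le\bar\sigma\le\min(\sigma_1,\sigma_2)+\sigma^c$, and $O_{\rm err}\le O_{\rm loc}+1$.

For $\nu<1$, empty designs give the matching lower bound. From now on let $\nu\ge1$ and let $t$ be large.

\emph{Step 2: The designs for the lower bounds.} Put $t'=\lfloor t/2\rfloor$ and $\eta^2=\sigma_\epsilon^2/t'$. Define $\varepsilon$ by $\rho_2(\varepsilon)=\eta$. Let $a$ and $z$ be the points on the positive first coordinate axis with
\[
|a|=\varepsilon,\qquad |z|=\begin{cases}\sqrt\varepsilon,&\nu=1,\\ 1/4,&\nu>1.\end{cases}
\]
Set $R=\rho_1(|z|)$ and $m=\lceil R^{-2}\rceil$. The common design consists of $m$ observations at each of $z$ and $-z$. The two agents then make $t'$ observations at $a$ and at $-a$ respectively. For large $t$, each has at most $t$ observations. The definitions give
\begin{equation}\label{eq:scales}
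\varepsilon^\nu\le\eta=o(R),\qquad \rho_1(\varepsilon)=o(R),\qquad \rho_1(\varepsilon)^2\le C\eta R,\qquad \varepsilon R/|z|\asymp\rho_1(\varepsilon).
\end{equation}
We will prove
\begin{equation}\label{eq:goal}
\err(0)\ge c\rho_1(\varepsilon),\qquad \sigma^c(0)\le C\eta .
\end{equation}
By symmetry and \eqref{eq:basic}, $\sigma_1(0)=\sigma_2(0)\ge\err(0)$. Hence \eqref{eq:goal} shows that both overconfidence factors are at least $c\rho_1(\varepsilon)/\eta$. This ratio has order $F_\nu(t)$ for $1\le\nu<2$, order $(t/\log t)^{1/4}$ for $\nu=2$, and order $t^{1/4}$ for $\nu>2$, as required.

\emph{Step 3: Spectral estimates.} Use the notation of Proposition~\ref{prop:mirror}, and extend $\Gamma$ and $G_\tau$ bilinearly to combinations of point evaluations $\delta_y$. For such a functional $v$, put
\[
V_\tau(v)=\sum_j\frac{\tau\,v(e_j)^2}{\tau+|\lambda_j|}=\sup\big\{v(u)^2:\|u\|_\Gamma^2+\tau^{-1}\|u\|^2\le1\big\},\qquad
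T_\tau(y)=\sum_{|\lambda_j|\le\tau}e_j(y)^2 .
\]
We have $|G_\tau(v,v')|^2\le2V_\tau(v)V_\tau(v')$ and $T_\tau(y)\le2V_\tau(\delta_y)$. Write $\tau=h^{2s}$ throughout. The norm $\|\cdot\|_\Gamma$ dominates the prior RKHS norm, so \eqref{eq:sobolev} gives
\begin{equation}\label{eq:upper}
V_\tau(\delta_y),\ T_\tau(y),\ |G_\tau(y,y')|\ \le\ Ch^{2\nu}=C\tau^{\nu/s}.
\end{equation}
For $h>1$ these bounds hold simply because the prior variance is finite.

For $h^\nu\le R$, a smooth bump of height $h^\nu$ and width $h$ has $\|u\|_\Gamma^2\le C+Cmh^{2\nu}\le C$ and $\|u\|^2\le C\tau$. Hence $V_\tau(\delta_y)\ge c\tau^{\nu/s}$ in this range. For $\theta\in(0,1)$, comparing terms gives $V_{\theta\tau}(\delta_y)\le T_\tau(y)+2\theta V_\tau(\delta_y)$. Since $\nu/s<1$, a small fixed $\theta$ yields $T_\tau(y)\ge ch^{2\nu}$ for $h^\nu\le R$. Now $T_\tau$ increases with $\tau$, and $\Re G_\tau(a,a)\ge T_\tau(a)/2$. Therefore
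\begin{equation}\label{eq:denominator}
|D_\tau|\ge\eta^2+c\min\{h^{2\nu},R^2\},\qquad\text{where }D_\tau=\eta^2+G_\tau(a,a).
\end{equation}
We also obtain $\Gamma(a,a)\ge cR^2$. Estimating $f(a)$ by the average of the observations at $z$ gives $\Gamma(a,a)\le CR^2$.

\emph{Step 4: The actual error.} An observation at $y$ has weight $K_1(0,y)/\sigma_\epsilon^2$ in $\mu_1(0)$. The noise in agent 1's observations at $\pm z$ is independent of all other contributions to $f(0)-\mu^c(0)$. Hence
\[
\err(0)^2\ge\frac m{4\sigma_\epsilon^2}\big(K_1(0,z)^2+K_1(0,-z)^2\big)\ge\frac c{R^2}\big(K_1(0,z)-K_1(0,-z)\big)^2 .
\]
Since $\Gamma(0,z)=\Gamma(0,-z)$,
\[
K_1(0,z)-K_1(0,-z)=-\frac{\Gamma(0,a)}{\Gamma(a,a)+\eta^2}\big(\Gamma(a,z)-\Gamma(a,-z)\big).
\]
The fraction tends to $1$, because $\Gamma(a,a)\asymp R^2$, $\eta=o(R)$, and $|\Gamma(0,a)-\Gamma(a,a)|\le C\rho_1(\varepsilon)R=o(R^2)$. The sum and the difference of the sample means at $\pm z$ are independent, so
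\[
\Gamma(a,z)-\Gamma(a,-z)=\frac{2\sigma_\epsilon^2/m}{2\sigma_\epsilon^2/m+\operatorname{Var}(f(z)-f(-z))}\big(K(a,z)-K(a,-z)\big)\asymp\frac{\varepsilon R^2}{|z|}.
\]
The last step uses $1/m\asymp R^2$ and the estimate for the radial derivative of $K$. It follows that $\err(0)\ge c\varepsilon R/|z|\ge c\rho_1(\varepsilon)$.

\emph{Step 5: The central variance.} Split $v=\delta_0-\delta_a$ into its even and odd parts,
\[
v_+=\delta_0-\tfrac12(\delta_a+\delta_{-a}),\qquad v_-=\tfrac12(\delta_{-a}-\delta_a).
\]
Then $\Gamma(v_+,v_+)\le C\rho_2(\varepsilon)^2=C\eta^2$ and $\Gamma(v_-,v_-)\le C\rho_1(\varepsilon)^2$. Substituting $\delta_0=v+\delta_a$ in the definition of $\Phi_\tau$ gives
\[
\Phi_\tau(0)=\eta^2+G_\tau(v,v)-\frac{B_\tau^2}{D_\tau},\qquad
B_\tau=G_\tau(v_+,\delta_a)-G_\tau(v_-,v_-)-\eta^2 .
\]
By \eqref{eq:sign}, the term $G_\tau(v,v)$ contributes $\Gamma(v_+,v_+)-\Gamma(v_-,v_-)$ to $\E\,g_1(0)g_2(0)$. Estimating $f(0)$ from the observations at $a$ gives
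\[
\sigma_1(0)^2\le\eta^2+\Gamma(v_+,v_+)+\Gamma(v_-,v_-).
\]
The odd parts cancel in $2\sigma^c(0)^2=\sigma_1(0)^2+\E\,g_1(0)g_2(0)$, and so
\begin{equation}\label{eq:remainder}
2\sigma^c(0)^2\le C\eta^2+\frac2\pi\int_0^\infty\Big|\Im\frac{B_\tau^2}{D_\tau}\Big|\frac{\dd\tau}\tau .
\end{equation}
Let $h_1=2\eta^{1/\nu}$ and $h_2=R^{1/\nu}$. By \eqref{eq:scales}, $2\varepsilon\le h_1<h_2\le1$. We split the integral at $h_1$ and $h_2$. In the two outer ranges we use
\begin{equation}\label{eq:im}
\Big|\Im\frac{B^2}D\Big|\le\frac{2|B|\,|\Im B|}{|D|}+\frac{|B|^2|\Im D|}{|D|^2}.
\end{equation}

\emph{The range $h\le h_1$.} By \eqref{eq:upper} and \eqref{eq:denominator}, $|B_\tau|\le C\eta^2\le C|D_\tau|$ and $|\Im B_\tau|+|\Im D_\tau|\le Ch^{2\nu}$. This range contributes at most $Ch_1^{2\nu}\le C\eta^2$.

\emph{The range $h\ge h_2$.} Here $|D_\tau|\ge cR^2$. From $|\zeta_j|\le1$, \eqref{eq:sign}, the Cauchy--Schwarz inequality and \eqref{eq:scales},
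\[
\sup_\tau|B_\tau|+\int_0^\infty|\Im B_\tau|\frac{\dd\tau}\tau\le C\big(\eta R+\rho_1(\varepsilon)^2+\eta^2\big)\le C\eta R,\qquad
\int_0^\infty|\Im D_\tau|\frac{\dd\tau}\tau\le CR^2 .
\]
By \eqref{eq:im}, this range also contributes at most $C\eta^2$.

\emph{The range $h_1\le h\le h_2$.} By \eqref{eq:denominator}, the integrand is at most
\begin{equation}\label{eq:middle}
Ch^{-2\nu}\big(\eta^4+|G_\tau(v_-,v_-)|^2+|G_\tau(v_+,\delta_a)|^2\big).
\end{equation}
The first term integrates to at most $C\eta^4h_1^{-2\nu}\le C\eta^2$. For the second, \eqref{eq:sobolev} gives $|G_\tau(v_-,v_-)|\le Ch^{2\nu}\rho_1(\varepsilon/h)^2$. Direct integration, in each of the cases $\nu=1$, $1<\nu<2$, $\nu=2$ and $\nu>2$, then gives
\[
\int_{2\varepsilon}^1h^{2\nu}\rho_1(\varepsilon/h)^4\,\frac{\dd h}h\le C\rho_2(\varepsilon)^2=C\eta^2 .
\]
For the third term, put $w_j=\min\{\tau/|\lambda_j|,\,|\lambda_j|/\tau\}^{\nu/(2s)}$. Then
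\[
|G_\tau(v_+,\delta_a)|^2\le\Big(\sum_jw_j\,v_+(e_j)^2\Big)\Big(\sum_j\frac{|\zeta_j|^2}{w_j}\,e_j(a)^2\Big).
\]
In the second sum, group the terms with $2^{k-1}<|\lambda_j|/\tau\le2^k$ and use the bound on $T_{2^k\tau}(a)$ from \eqref{eq:upper}. That sum is at most
\[
Ch^{2\nu}\Big(\sum_{k\le0}2^{k\nu/(2s)}+\sum_{k>0}2^{-k(2-3\nu/(2s))}\Big)\le Ch^{2\nu}.
\]
Since $\int_0^\infty w_j\,\dd\tau/\tau=4s/\nu$, the third term of \eqref{eq:middle} integrates to at most $C\,\Gamma(v_+,v_+)\le C\eta^2$.

The integral in \eqref{eq:remainder} is therefore at most $C\eta^2$. This establishes \eqref{eq:goal} and completes the proof. \qed

\end{document}
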